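# On the limits of stability of Cournot-Nash-Walras equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** Nondegenerate Cournot-Nash-Walras (CNW) equilibria are known to be locally Lipschitz in the available amount of the rare resource. We determine how far this stability can be made global and independent of the data. Our markets have $m$ firms with smooth convex costs and technologies, and a convex decreasing inverse demand $p$ with $Tp''(T)\le\kappa|p'(T)|$, $\kappa<2$. For one resource, the equilibrium allocation of the resource is globally Lipschitz. We find the best $\ell_1$-constant for all $m\ge2$ and $\kappa$; it grows like $\sqrt{m/(4-\kappa^2)}$. No uniform modulus of continuity for the allocation survives if $\kappa$ may approach 2 or if a second resource is admitted. We also find the exact worst-case relative loss of social surplus when the available amounts grow by a factor of at most $1+\eta$, assuming finite surplus, no fixed costs and no forced production in the initial equilibrium. For one resource it is $2/(9+\sqrt{81+48/\eta})$, whatever $\kappa$ is. For two or more resources it is the value of an explicit problem in two variables, and it tends to 1 as $\kappa\to2$, for every $\eta>0$.

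**Keywords** Cournot-Nash-Walras equilibrium · Global stability · Sharp Lipschitz constant · Social surplus · Demand curvature

## 1 Introduction and preliminaries

Outrata, Ferris, Červinka and Outrata [9] studied a model, due to Flåm (see also [2]), in which Cournot firms trade a rare resource at a Walrasian price. They proved that the equilibrium is locally a Lipschitz function of the available amount $\Xi$ if the price is positive and some firm produces strictly between its bounds [9, Theorem 3]. On this basis they proposed that the authority should optimize over $\Xi$ [9, problem (30)]. The constant and the neighborhood in their theorem depend on the costs and technologies, which an authority seldom knows. We ask which estimates hold without this knowledge, and we construct markets which show that our answers cannot be improved.

Theorem 1 gives the best global Lipschitz constant of the allocation of one resource, in terms of the number of firms and a bound $\kappa<2$ on the curvature of demand. It needs neither a positive price nor an interior firm. By Proposition 1, both the fixed curvature bound and the restriction to one resource are necessary. Theorems 2 and 3 give the largest fraction of social surplus that an increase of $\Xi$ of a given relative size can destroy, if there are no fixed costs and no firm is initially forced to produce. With one resource this fraction is below $1/9$. With two resources and $\kappa$ close to 2, an arbitrarily small increase can destroy nearly everything.

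The response of a Cournot industry to a tax or a permit price is studied in [4, 7]. It is known that cost reductions and permit trading can lower welfare [6, 8]. Harks and von Falkenhausen [3] developed a worst-case approach to comparative statics and obtained tight bounds for price shocks in multimarket oligopolies with affine demand. We adopt their viewpoint, but treat shared resources, nonlinear demand and the dependence on the size of the perturbation. The efficiency bounds in [1, 5, 10] compare an equilibrium with the social optimum, so they do not vanish with the perturbation. From [1] we take the idea of testing a large firm against many small ones, and from [10] the linearization of costs and the replacement of demand by a tangent. Hölder estimates for strongly monotone variational inequalities are classical [11], but their constants depend on the data. We know of no earlier sharp uniform estimate for CNW equilibria.

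Section 2 describes the model. Section 3 treats the allocation. Sections 4 and 5 treat the surplus for one and for several resources, and Section 6 evaluates the bounds for the demand used in [9].

We write $\|\cdot\|$ for the Euclidean norm, $N_A$ for the normal cone to a convex set $A$, and $s_+=\max\{s,0\}$. Inequalities between vectors are componentwise.

## 2 Problem formulation

There are $m$ firms and $n$ rare resources, available in amounts $\Xi\in\mathbb R^n_+$. Firm $i$ produces $y_i\in A_i=[a_i,b_i]$ at cost $c_i(y_i)$ and uses the amounts $q_i(y_i)\in\mathbb R^n$ of the resources. The product sells at the price $p(T)$, where $T=\sum_i y_i$. Put $Q(y)=\sum_iq_i(y_i)$. For $\kappa\in[0,2)$, a *$\kappa$-market* is one that satisfies the following assumptions.

**H1:** The functions $c_i$ and the components of $q_i$ are convex and $C^2$ on $[0,b_i]$ and vanish at 0. The components of $q_i$ are nondecreasing.

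**H2:** $0\le a_i<b_i$ for all $i$, and $\sum_i a_i>0$.

**H3:** $p$ is convex and $C^2$ on $(0,\infty)$, $p'<0$, and $Tp''(T)\le\kappa|p'(T)|$ on $[\sum_i a_i,\sum_i b_i]$.

The last inequality holds for some $\kappa<2$ exactly when the revenue $Tp(T)$ has a negative second derivative on that interval. Mere concavity of the revenue, assumed in [9], corresponds to $\kappa=2$. We exclude this borderline case because the production need not be unique there. For instance, if $p(T)=1/T$ and the resource is free, a costless firm whose rivals are too expensive to produce is indifferent among all its outputs. Throughout,
$$\varepsilon=1-\kappa/2,\qquad \omega=1-\kappa^2/4=\varepsilon(2-\varepsilon)\ge\varepsilon>0 .$$

**Definition 1** A pair $(\pi,y)$ is a *CNW equilibrium* for $\Xi$ if each $y_i$ minimizes $c_i(s)+\langle\pi,q_i(s)\rangle-s\,p(s+\sum_{l\ne i}y_l)$ over $s\in A_i$, and
$$\pi\ge0,\qquad Q(y)\le\Xi,\qquad\langle\pi,\Xi-Q(y)\rangle=0. \tag{1}$$

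For $n=1$ this is the reduced form [9, (12)], in which the initial endowments do not appear. Let $R_i(y)=p(T)+y_ip'(T)$ be the marginal revenue of firm $i$. The firms' problems are convex by H1 and H3, so they are equivalent to the generalized equation
$$0\in c_i'(y_i)+\langle\pi,q_i'(y_i)\rangle-R_i(y)+N_{A_i}(y_i),\qquad i=1,\dots,m. \tag{2}$$
By convexity, (2) implies
$$c_i(s)-c_i(y_i)+\langle\pi,q_i(s)-q_i(y_i)\rangle\ge R_i(y)(s-y_i)\quad\text{for all }s\in A_i. \tag{3}$$
For two production vectors $z$ and $y$ we always write
$$\gamma_i=R_i(z)-R_i(y),\qquad M=\sum_i\gamma_i(y_i-z_i).$$

**Lemma 1** *Let $z$ and $y$ solve (2) for the prices $\pi\ge0$ and $\tilde\pi\ge0$, respectively. Then, with a constant $c>0$ depending only on the market,*
$$c\|y-z\|^2\le M\le\langle\pi-\tilde\pi,Q(y)-Q(z)\rangle .$$
*If $(\pi,z)$ and $(\tilde\pi,y)$ are CNW equilibria for $\Xi$ and $\tilde\Xi$, then $M\le\langle\pi-\tilde\pi,\tilde\Xi-\Xi\rangle$.*

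*Proof* At any feasible production $y$ put $\sigma_i=y_ip''(T)/|p'(T)|$. Then $\sigma\ge0$ and $\sum_i\sigma_i\le\kappa$. For $h\in\mathbb R^m$ with sum $\bar h$,
$$-(\nabla R(y)h)_i=|p'(T)|\,\big(h_i+(1-\sigma_i)\bar h\big). \tag{4}$$
Hence $-\langle h,\nabla R(y)h\rangle\ge|p'(T)|(\|h\|^2+\bar h^2-\kappa|\bar h|\|h\|)\ge\omega|p'(T)|\|h\|^2$. Integration along a segment gives the first inequality. The second follows by adding the inequalities (3) for $z$ and for $y$. The last assertion follows from (1). ∎

For each $\pi\ge0$, (2) is a continuous variational inequality on a box and so has a solution. By Lemma 1 this solution $S(\pi)$ is unique and Lipschitz in $\pi$. Moreover, all CNW equilibria for a given $\Xi$ have the same production.

**Remark 1** In the examples below, $a_1>0$ is small, the other $a_i$ are zero, and the $b_i$ are large unless specified. We prescribe only $p'$ and ignore the signs of $p$ and $c_i$. This is harmless. Beyond $\sum_i b_i$ we may continue $p$ so that $Tp''/|p'|$ rises to 2 and stays there, which makes $p$ bounded below. Adding a large constant to $p$ and to all marginal costs then makes them positive, and changes neither the equilibria nor the surplus. For $\kappa>0$, our one-resource examples then satisfy assumptions A1–A7 of [9] with suitable endowments.

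## 3 Global stability of the allocation

Let $m\ge2$. For positive integers $j,k$ with $j+k=m$, let $\lambda_{jk}$ be the positive root of
$$(m\omega+\varepsilon^2)\lambda^2+2(j\omega+k\varepsilon+\varepsilon^2)\lambda=jk. \tag{5}$$
Define
$$L_m(\kappa)=1+\max_{j+k=m}\lambda_{jk},\qquad K(\kappa)=1+\frac1{2-\kappa+2\sqrt{2-\kappa}} .$$
Since $\varepsilon\le\omega$, equation (5) gives
$$\sqrt{1+X}\le L_m(\kappa)\le1+\sqrt X,\qquad X=\frac{\lfloor m^2/4\rfloor}{m\omega+\varepsilon^2}, \tag{6}$$
with equality on the left for $\kappa=0$. In particular, $L_m(\kappa)\sim\sqrt{m/(4-\kappa^2)}$ as $m\to\infty$.

**Lemma 2** *Let $g,h,\sigma\in\mathbb R^m$ satisfy $g\ge0$, $\sigma\ge0$, $\sum_i\sigma_i\le\kappa$ and $\sum_i h_i=1$. Suppose that*
$$w_i:=g_ih_i\ge h_i^2+(1-\sigma_i)h_i\quad\text{for all }i. \tag{7}$$
*Then $E:=\sum_i w_i>0$, $\ \sum_i|w_i|\le L_m(\kappa)E$ and $\max_i|w_i|\le K(\kappa)E$.*

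*Proof* Let $k$ of the $h_i$ be negative, with sum $-r$. The other $j=m-k$ components have sum $1+r$. Let $E_-$ and $E_+$ be the sums of $|w_i|$ over these two groups, so that $E=E_+-E_-$. By (7),
$$E_+\ge1+r+\sum_{h_i\ge0}h_i^2-\kappa\max_ih_i\ge r+\omega+\frac{(r+\varepsilon)^2}{j}. \tag{8}$$
In the second step we completed the square in the largest $h_i$ and used the Cauchy–Schwarz inequality. If $k=0$, then $\sum_i|w_i|=E>0$. If $k\ge1$, then
$$E_-\le\sum_{h_i<0}(|h_i|-h_i^2)\le r-r^2/k. \tag{9}$$
So again $E>0$, and
$$\frac{\sum_i|w_i|}{E}=1+\frac{2E_-}{E}\le1+2\varphi_{jk}(r),\qquad\varphi_{jk}(r)=\frac{r-r^2/k}{\omega+(r+\varepsilon)^2/j+r^2/k}.$$
The function $\varphi_{jk}$ attains its maximum $\lambda/2>0$ over $\mathbb R$ at a point of $(0,k)$. The quadratic polynomial $\lambda(\omega+(r+\varepsilon)^2/j+r^2/k)-2(r-r^2/k)$ therefore has zero discriminant. This condition is (5), so $2\max\varphi_{jk}=\lambda_{jk}$.

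For the last estimate put $\theta=K(\kappa)-1$. Then $4\omega\theta^2+4\varepsilon\theta=1$, and hence $4\omega\theta(1+\theta)\ge1$. By (7),
$$(1+\theta)E-w_i\ge\theta(h_i^2-\sigma_ih_i)-h_i+(1+\theta)\Big(1+\sum_{l\ne i}(h_l^2-\sigma_lh_l)\Big).$$
The right-hand side is affine in $\sigma$, so it suffices to check its sign at the vertices of the simplex $\{\sigma\ge0,\sum_l\sigma_l\le\kappa\}$. At the vertex with $\sigma_i=\kappa$ it is at least $\theta h_i^2-(1+\kappa\theta)h_i+1+\theta$. At the other vertices it is at least $\theta h_i^2-h_i+(1+\theta)\omega$. Both polynomials have nonpositive discriminant, so $w_i\le(1+\theta)E$.

Finally, if $w_i<0$, then $h_i<0$. Using (7) and $\sum_{l\ne i}(h_l^2-\sigma_lh_l)\ge-\kappa^2/4$, we get
$$w_i+\theta E\ge(1+\theta)h_i^2+h_i+\theta\omega\ge0 .\qquad∎$$

**Theorem 1** *Let $n=1$ and $m\ge2$. If $(\pi,z)$ and $(\tilde\pi,y)$ are CNW equilibria of a $\kappa$-market for $\Xi$ and $\tilde\Xi$, then*
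$$\sum_i|q_i(y_i)-q_i(z_i)|\le L_m(\kappa)\,|\tilde\Xi-\Xi|,\qquad\max_i|q_i(y_i)-q_i(z_i)|\le K(\kappa)\,|\tilde\Xi-\Xi| .$$
*For every $m$ and $\kappa$ the constant $L_m(\kappa)$ is best possible, and $K(\kappa)$ is the best constant independent of $m$. Both remain best possible for linear costs and technologies, positive resource prices and interior productions.*

*Proof* We first prove the estimates. Consider a price $\tau>0$ at which $S$ is differentiable. Put $h=-S'(\tau)$, $\bar h=\sum_i h_i$ and $g_i=q_i'/|p'|\ge0$, with all functions evaluated at $S(\tau)$.

If $h_i\ne0$, then $S_i$ has no local extremum at $\tau$, so $S_i(\tau)$ is interior to $A_i$. The $i$th line of (2) is then an equation near $\tau$. Differentiating it and using (4), we obtain
$$g_i=\rho_ih_i+(1-\sigma_i)\bar h,\qquad\rho_i=1+\frac{c_i''+\tau q_i''}{|p'|}\ge1. \tag{10}$$

We claim that $h\ne0$ implies $\bar h>0$. Otherwise $\bar h\le0$ and $I=\{i:h_i<0\}$ is nonempty. Summing (10) over $I$ gives
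$$0\le\sum_{i\in I}h_i+(1-\kappa)\bar h .$$
The right-hand side is negative if $\bar h=0$, and it is at most $(2-\kappa)\bar h<0$ if $\bar h<0$. This proves the claim. In particular,
$$\textstyle\sum_iS_i\ \text{ is nonincreasing on }\mathbb R_+ . \tag{11}$$

If $h\ne0$, then (10) shows that Lemma 2 applies to $g/\bar h$ and $h/\bar h$; note that (7) is trivial where $h_i=0$. Thus the Lipschitz functions $x_i=q_i\circ S_i$ satisfy, almost everywhere,
$$\sum_i|x_i'|\le-L_m(\kappa)(Q\circ S)',\qquad|x_i'|\le-K(\kappa)(Q\circ S)' .$$
If $\pi=\tilde\pi$, then $y=z$. Otherwise we may assume $\pi>\tilde\pi$. Then $Q(z)=\Xi$ by (1), so $Q(y)-Q(z)\le\tilde\Xi-\Xi$. Integration over $[\tilde\pi,\pi]$ gives both estimates.

We turn to sharpness. Fix $j,k\ge1$ with $j+k=m$ and $r\in(0,k)$, and put
$$h_1=\frac\kappa2+\frac{r+\varepsilon}j,\qquad h_i=\frac{r+\varepsilon}j\quad(1<i\le j),\qquad h_i=-\frac rk\quad(i>j).$$
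Then $\sum_i h_i=1$. Let $\bar y$ be a positive vector with sum 1, so close to $(1,0,\dots,0)$ that all numbers $g_i=h_i+1-\kappa\bar y_i$ are positive. Define
$$p'(T)=-T^{-\kappa},\qquad q_i(s)=g_is,\qquad c_i(s)=(R_i(\bar y)-g_i)s .$$
Then $S(1)=\bar y$. By (4) and the implicit function theorem, $S'(1)=-h$.

Each pair $(\tau,S(\tau))$ is a CNW equilibrium for the amount $Q(S(\tau))$. Letting $\tau\to1$, we see that no constants smaller than $\sum_i|g_ih_i|/\langle g,h\rangle$ and $g_1h_1/\langle g,h\rangle$ can serve in the two estimates. As $\bar y\to(1,0,\dots,0)$, the inequalities (8) and (9) become equalities, and these two ratios tend to $1+2\varphi_{jk}(r)$ and $1+\varphi_{jk}(r)$.

The best choice of $j,k,r$ makes the first limit equal to $L_m(\kappa)$. For $j=1$, $r=\sqrt{2\varepsilon}$ and $k\to\infty$, the second tends to $K(\kappa)$. ∎

Outside the scope of Theorem 1, even uniform continuity is lost.

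**Proposition 1** *Let $0<\eta<1$. There is a $\kappa$-market with two firms and CNW equilibria for amounts $\Xi\le\tilde\Xi\le(1+\eta)\Xi$ such that the share of firm 2 in every resource exceeds $1-\eta$ at $\Xi$ and is below $\eta$ at $\tilde\Xi$. One can take either*

*(i) $n=1$ and some $\kappa<2$ depending on $\eta$, or*

*(ii) $n=2$ and any prescribed $\kappa\in[0,2)$.*

*Proof* (i) By (6), $L_2(\kappa)\to\infty$ as $\kappa\to2$. The preceding construction therefore gives equilibria with positive productions $z$ and $y$ such that, in passing from $z$ to $y$, firm 1 gains $E_+$ units of the resource and firm 2 loses $E_-$ units, where $E_-<E_+\le(1+\eta)E_-$.

Let $s_i=\min\{y_i,z_i\}$ and let $\zeta>0$ be small. Replace $q_i'$ by a positive nondecreasing $C^1$ function which equals $g_i$ on $[s_i,b_i]$ and has integral $\zeta$ over $[0,s_i]$. Relation (2) is unchanged at $z$ and $y$. Hence they are equilibrium productions for $\Xi=E_-+2\zeta$ and $\tilde\Xi=E_++2\zeta$, at which firm 2 uses $E_-+\zeta$ and $\zeta$ units.

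(ii) Let $p'(T)=-T^{-\kappa}$, $z=(\zeta,1-\zeta)$ and $y=(1-\zeta,\zeta)$, with $\zeta>0$ small. Then $\gamma_1=-\gamma_2=1-2\zeta$. Put
$$q_1(s)=(s,(1+\eta)s),\quad q_2(s)=(s,s),\quad\pi=(0,2\gamma_1/\eta),\quad\tilde\pi=(\gamma_1+2\gamma_1/\eta,0).$$
We have $\langle\pi-\tilde\pi,q_i'\rangle=\gamma_i$. With the constant marginal costs $R_i(z)-\langle\pi,q_i'\rangle$, the pairs $(\pi,z)$ and $(\tilde\pi,y)$ are thus equilibria for $\Xi=Q(z)$ and $\tilde\Xi=Q(y)$. They have the required properties. ∎

## 4 Stability of the surplus: one resource

From now on we also assume the following.

**H4:** $p$ is integrable near 0.

The *social surplus* is $W(y)=\int_0^Tp(s)\,ds-\sum_ic_i(y_i)$. Payments for the resources are transfers and do not enter it.

**Definition 2** Let $\eta>0$. An *$\eta$-expansion* consists of CNW equilibria $(\pi,z)$ for $\Xi$ and $(\tilde\pi,y)$ for $\tilde\Xi$ in the same market, where $\Xi\le\tilde\Xi\le(1+\eta)\Xi$ and $z_i>a_i$ whenever $a_i>0$. Its *loss* is $\ell=1-W(y)/W(z)$.

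The condition on $z$ says that no firm is initially held at a positive lower bound. By (13) below, it ensures $W(z)>0$. We write
$$Z=\sum_iz_i,\quad Y=\sum_iy_i,\quad d=z-y,\quad\alpha=|p'(Y)|,\quad\beta=|p'(Z)| .$$
The next two lemmas hold for every $n$.

**Lemma 3** *Every $\eta$-expansion satisfies*
$$W(z)-W(y)\le\alpha\langle y,d\rangle-\int_Y^Z(p(Y)-p(s))\,ds, \tag{12}$$
$$W(z)\ge\int_0^Zs|p'(s)|\,ds+\beta\|z\|^2+\langle\pi,\Xi\rangle, \tag{13}$$
$$\eta\langle\pi,\Xi\rangle\ge M=(p(Y)-p(Z))(Z-Y)+\beta\langle z,d\rangle-\alpha\langle y,d\rangle. \tag{14}$$
*If $\ell>0$, then $\langle z,d\rangle>\langle y,d\rangle>0$.*

*Proof* By (3) at $y$,
$$\sum_i(c_i(z_i)-c_i(y_i))\ge\langle R(y),d\rangle+\langle\tilde\pi,Q(y)-Q(z)\rangle .$$
The last term equals $\langle\tilde\pi,\tilde\Xi-Q(z)\rangle\ge0$. This gives (12).

If $z_i>a_i$, then (2) and H1 give $c_i(z_i)+\langle\pi,q_i(z_i)\rangle\le R_i(z)z_i$. The same holds trivially if $z_i=0$. We sum over $i$ and use $\int_0^Z(p(s)-p(Z))\,ds=\int_0^Zs|p'(s)|\,ds$ to obtain (13).

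Relation (14) follows from Lemma 1. Finally, the integral in (12) is nonnegative, and $\langle z,d\rangle=\langle y,d\rangle+\|d\|^2$. ∎

**Remark 2** The proof shows that (12) and (13) are equalities under the following conditions. Costs and technologies are linear, $c_i'+\langle\pi,q_i'\rangle=R_i(z)$ for all $i$, $c_i'+\langle\tilde\pi,q_i'\rangle=R_i(y)$ whenever $d_i\ne0$, and $\langle\tilde\pi,Q(y)-Q(z)\rangle=0$.

**Lemma 4** *Consider an $\eta$-expansion with $\ell>0$ and $\Delta:=Y-Z\ge0$. Put $V=\|z\|^2+Z^2/2$ and $\xi=\langle z,d\rangle/V>0$. Then*
$$\ell\le\frac{\xi V-\|d\|^2-\Delta^2/2}{V+(\|d\|^2+\Delta^2)/\eta},\qquad\|d\|^2\ge\tfrac32\xi^2V. \tag{15}$$
*If moreover $d_i\le\Delta$ for all $i$, then $\|d\|^2+\Delta^2\ge3\xi^2V$.*

*Proof* By convexity, $|p'|\ge\alpha$ on $(0,Y]$. So the integral in (12) is at least $\alpha\Delta^2/2$, and the first two terms in (13) add up to at least $\alpha V$. Since $\langle z,d\rangle>0$, we also have $M\ge\alpha(\Delta^2+\|d\|^2)$. This proves the first inequality in (15). The second follows from $\xi V\le\|z\|\|d\|$ and $V\ge\frac32\|z\|^2$.

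Some $d_i$ is positive, so there is $\tau>0$ with $\sum_i(d_i-\tau)_+=2\tau$. Put $w_i=(d_i-\tau)_+$. Then
$$\xi V\le\langle z,w\rangle+\tau Z\le\sqrt V\,\sqrt{\|w\|^2+2\tau^2}.$$
Let $w$ have $j$ positive components, the largest being $\bar w$. We have
$$\|d\|^2\ge\|w\|^2+(4+j)\tau^2,\qquad\Delta\ge\bar w+\tau,\qquad\|w\|^2\le2\tau\bar w .$$
Therefore
$$\|d\|^2+\Delta^2-3(\|w\|^2+2\tau^2)\ge(j-2)\tau^2+(\bar w-\tau)^2 .$$
The right-hand side is nonnegative, because $j=1$ forces $\bar w=2\tau$. ∎

**Theorem 2** *Let $n=1$, $\kappa\in[0,2)$ and $\eta>0$. The supremum of the loss over all $\eta$-expansions in $\kappa$-markets satisfying H4, with any number of firms, equals*
$$\Lambda_1(\eta)=\frac2{9+\sqrt{81+48/\eta}} .$$
*It is approached by markets with linear costs and technologies.*

*Proof* Let $\ell>0$. Then $y\ne z$, and Lemma 1 gives $\pi>\tilde\pi$. By (11) we have $\Delta=Y-Z\ge0$, so $\beta\ge\alpha$. If $d_i>0$, then $z_i>a_i$ and $y_i<b_i$, and (2) yields
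$$R_i(z)\ge c_i'(z_i)+\pi q_i'(z_i)\ge c_i'(y_i)+\tilde\pi q_i'(y_i)\ge R_i(y).$$
Consequently $\beta\Delta\ge p(Z)-p(Y)\ge\beta z_i-\alpha y_i\ge\beta d_i$. Thus $d_i\le\Delta$ for all $i$, and both lower bounds of Lemma 4 hold. Their average is $\|d\|^2+\Delta^2/2\ge\frac94\xi^2V$. Hence
$$\ell\le\frac{\xi-\frac94\xi^2}{1+3\xi^2/\eta}. \tag{16}$$
The maximum of the right-hand side is attained in $(0,4/9)$. It is the positive root of $9\lambda+12\lambda^2/\eta=1$, which is $\Lambda_1(\eta)$.

For sharpness fix $v\in(0,2/3)$, $f>2v$ and an integer $k\ge1$. Let $p'(T)=-T^{-\kappa_0}$, where $\kappa_0\in[0,\kappa]$ is small, and positive if $\kappa>0$. Let $\zeta>0$ be small. The market consists of firm 1, of $k$ small firms, and of a *holder* with upper bound $\zeta$. The technologies are linear:

| | firm 1 | small firms | holder |
|---|---|---|---|
| $z_i$ | $1$ | $0$ | $\zeta$ |
| $y_i$ | $1-v$ | $f/k$ | $\zeta$ |
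| $q_i'$ | $\gamma_1$ | $\gamma_i$ | $M/(\eta\zeta)$ |

For $\kappa_0=0$ we have $\gamma_1=f-2v$, $\gamma_i=f-v+f/k$ for the small firms, and $M=v^2+f^2/k+(f-v)^2$. So all slopes are positive for small $\kappa_0$.

Take the constant marginal costs $c_i'=R_i(z)-q_i'$. Then $(1,z)$ is a CNW equilibrium for $\Xi=Q(z)=\gamma_1+M/\eta$. All firms except the holder satisfy $c_i'=R_i(y)$. The holder is at its upper bound and satisfies $c_i'<R_i(y)$ for small $\zeta$. Hence $(0,y)$ is a CNW equilibrium for $\tilde\Xi=Q(y)=\Xi+M\le(1+\eta)\Xi$.

Remark 2 applies. Let $\zeta,\kappa_0\to0$, then $k\to\infty$, and then $f\to2v$. The loss tends to
$$\frac{v-\frac32v^2}{\frac32+2v^2/\eta}.$$
For $v=3\xi/2$ this is the right-hand side of (16). ∎

Since $\Lambda_1(\eta)\sim\sqrt{\eta/12}$ as $\eta\to0$, the best uniform exponent for the loss is $1/2$. Since $\Lambda_1<1/9$, releasing the whole stock secures more than $8/9$ of the surplus of any equilibrium with a smaller positive amount and no forced production. This limits what can be gained from [9, problem (30)] when the objective is the surplus.

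## 5 Stability of the surplus: several resources

The proof of Theorem 2 used the fact that a larger supply lowers the resource price. With two resources, one of the prices may rise. For $t\ge1$, $0\le u\le1$ and $0\le v\le t$ define
$$\delta(t)=\int_1^ts^{-\kappa}ds,\qquad\mu(t,u,v)=(t-1)\delta(t)+(t^{-\kappa}v-u)(v-u),$$
$$F(t,u,v)=\frac{u(v-u)-\int_1^t\delta(s)\,ds}{\frac12+\int_1^ts^{1-\kappa}ds+t^{-\kappa}v^2+\mu(t,u,v)/\eta}.$$
The denominator is positive. Indeed, with $T=1+r(t-1)$ and $x=u+r(v-u)\in[0,T]$,
$$\mu(t,u,v)=\int_0^1T^{-\kappa}\Big[(t-1)^2+(v-u)^2-\kappa\frac xT(t-1)(v-u)\Big]dr\ge\frac{\omega(v-u)^2}{t}, \tag{17}$$
because the bracket is at least $\omega(v-u)^2$ and $\int_0^1T^{-2}dr=1/t$. We shall also use the bounds $\delta(t)\ge1-1/t$ and $\delta(t)\ge(t-1)t^{-\kappa}$.

**Theorem 3** *Let $n\ge2$, $\kappa\in[0,2)$ and $\eta>0$. The supremum of the loss over all $\eta$-expansions in $\kappa$-markets satisfying H4, with any number of firms, equals*
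$$\Lambda_2(\kappa,\eta)=\sup\{F(t,u,t):\ t\ge1,\ 0\le u\le1\}.$$
*It is approached by markets with linear costs and technologies in which only one available amount changes.*

*Proof* We first prove the upper bound. Let $\ell>0$. If $Z\le Y$, then (15) gives
$$\ell\le\frac{\xi-\frac32\xi^2}{1+\frac32\xi^2/\eta}=F(1,1-\tfrac32\xi,1),$$
where $0<\xi<2/3$ because $\ell>0$.

Now let $Z>Y$. Choose the units of quantity and money so that $Y=\alpha=1$, and put $t=Z$, $u=\|y\|\le1$ and $v=\|z\|\le t$. By H3, $|p'(s)|\ge\min\{1,s^{-\kappa}\}$ on $(0,t]$. We insert this bound in (12)–(14), using $\langle z,d\rangle>0$, and then apply $\langle y,z\rangle\le uv$. The result is $\ell\le F(t,u,v)$. It remains to reduce to the case $v=t$.

Let $\Phi$ be the numerator of $F$ minus $\ell$ times its denominator, so that $\Phi(t,u,v)\ge0$. The function $\Phi$ is a quadratic form in $(u,v)$ minus a positive function of $t$. It therefore stays nonnegative when $(u,v)$ is multiplied by a factor larger than 1. We increase this factor until $v=t$ or $u=1$. If $v=t$, we are done.

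Otherwise $u=1<v<t$, since the numerator of $F$ is positive. This numerator is at most $v-1-\int_1^v(1-1/s)\,ds=\ln v$. The denominator is at least $\frac12+\ln t+v^2/t^2$, which is at least $1+\ln v$ because $\ln(t/v)\ge\frac12(1-v^2/t^2)$. Hence
$$\ell\le\frac{\ln v}{1+\ln v}\le1-\frac1v .$$
For $s\in[v,t]$ we compute
$$-\frac{\partial}{\partial s}\Phi(s,1,v)=\delta(s)+\ell s^{1-\kappa}\Big(1-\frac{\kappa v^2}{s^2}\Big)+\frac\ell\eta\Big[\delta(s)+(s-1)s^{-\kappa}-\kappa s^{-\kappa-1}v(v-1)\Big].$$
The bracket is at least $(2-\kappa)(s-1)s^{-\kappa}\ge0$. The first two terms add up to at least $s^{1-\kappa}(1-1/s-\ell)\ge0$. Thus $\Phi(v,1,v)\ge\Phi(t,1,v)\ge0$, that is, $\ell\le F(v,1,v)\le\Lambda_2(\kappa,\eta)$.

For sharpness it suffices to take $n=2$, since further resources can be supplied in excess at price zero. By continuity of $F$ we may fix $t>1$ and $0<u<1$. For $\nu\ge1$ let
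$$p'(T)=-(1+T^\nu)^{-\kappa/\nu}.$$
Then $Tp''/|p'|=\kappa T^\nu/(1+T^\nu)\le\kappa$, and $|p'(T)|\to\min\{1,T^{-\kappa}\}$ uniformly as $\nu\to\infty$.

The market consists of firm 1, $k$ small firms, an *entrant*, and a *holder* with upper bound $\zeta$. The technologies are $q_i(s)=(g_{i1}s,g_{i2}s)$:

| | firm 1 | small firms | entrant | holder |
|---|---|---|---|---|
| $z_i$ | $t-\zeta$ | $0$ | $0$ | $\zeta$ |
| $y_i$ | $u$ | $(1-u-2\zeta)/k$ | $\zeta$ | $\zeta$ |
| $g_{i1}$ | $\zeta-\gamma_1$ | $\zeta-\gamma_i$ | $G/\zeta$ | $\zeta$ |
| $g_{i2}$ | $\zeta$ | $\zeta$ | $G/\zeta+\gamma_i$ | $M/(\eta\zeta)$ |

Here $G$ is the sum of $g_{i1}d_i$ over firm 1 and the small firms. Note that $Z=t$ and $Y=1$.

Let $\nu,k\to\infty$ and $\zeta\to0$. Then $-\gamma_1\to\delta(t)+t^{1-\kappa}-u\ge1-u>0$, while $-\gamma_i\to\delta(t)>0$ for all other firms. Both $G$ and $M$ tend to $\mu(t,u,t)$, which is positive by (17). So all the coefficients are eventually positive.

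Put $c_i'=R_i(z)-g_{i2}$, $\pi=(0,1)$ and $\tilde\pi=(1,0)$. Then $z$ solves (2) for $\pi$. Every firm except the holder has $g_{i2}-g_{i1}=\gamma_i$, and hence $c_i'+g_{i1}=R_i(y)$. The holder is at its upper bound and eventually satisfies $c_i'+g_{i1}<R_i(y)$. So $y$ solves (2) for $\tilde\pi$.

Take $\Xi=Q(z)$ and $\tilde\Xi=Q(y)$. The choice of $G$ gives $\tilde\Xi_1=\Xi_1$. Therefore
$$\tilde\Xi_2-\Xi_2=\sum_i(g_{i2}-g_{i1})(y_i-z_i)=M,\qquad\Xi_2=\zeta z_1+M/\eta .$$
We have obtained an $\eta$-expansion to which Remark 2 applies. By the equalities (12) and (13), its loss tends to $F(t,u,t)$. ∎

In this example the additional amount of resource 2 lets the entrant operate. The entrant bids up the price of resource 1, and the efficient firm 1 cuts its production.

**Corollary 1** *(i) For all $\kappa\in[0,2)$ and $\eta>0$, $\ \Lambda_2(\kappa,\eta)\le\sqrt{\eta/(6\omega)}+\eta/\omega$. For fixed $\kappa$ and $\eta\to0$,*
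$$\Lambda_2(\kappa,\eta)\sim\sqrt{\frac{2\eta}{3(4-\kappa^2)}} .$$
*(ii) For every fixed $\eta>0$, $\ \Lambda_2(\kappa,\eta)\to1$ as $\kappa\to2$.*

*Proof* (i) Put $\rho=\eta/\omega$ and $w=t-u$, so that $t\le1+w$. Suppose that $F=F(t,u,t)>\rho$. By (17),
$$F\le\frac{w}{\frac32+\frac{w^2}{\rho(1+w)}} .$$
This implies both $F\le\rho(1+w)/w$ and $F^2\le\rho(1+w)/6$. The first inequality gives $1+w\le F/(F-\rho)$. The second then gives $F(F-\rho)\le\rho/6$, whence $F\le\rho+\sqrt{\rho/6}$.

Conversely, take $w=\sqrt{3\rho/2}$, $t=1+\kappa w/2$ and $u=t-w$, and let $\eta\to0$. The integral in (17) shows that $\mu\sim\omega w^2$. Hence $F\sim w/3=\sqrt{\rho/6}$.

(ii) Fix $t>1$ and let $\kappa\to2$. Then $\mu(t,1,t)\to0$, and so $F(t,1,t)\to\ln t/(\frac32+\ln t)$. Since $t$ is arbitrary, $\liminf\Lambda_2\ge1$.

On the other hand, $u(t-u)\le t-1+\frac14$. So the numerator of $F(t,u,t)$ is at most $\frac14+\ln t$, while the denominator is at least $\frac32+\ln t$. Thus $\Lambda_2\le1$. ∎

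## 6 Numerical values

The test market of [9] has five firms, one resource and an inverse demand proportional to $T^{-1/1.3}$, so that $\kappa=23/13$. The maximum in the definition of $L_5$ is attained at $(j,k)=(2,3)$, and
$$L_5(23/13)\approx2.722,\qquad K(23/13)\approx1.839 .$$
One of the experiments in [9] raises $\Xi$ from 125 to 135. Consider this change for any five firms satisfying H1 and H2 and facing the same demand. By Theorem 1, no firm's use of the resource changes by more than 18.4 units, and the absolute changes add up to at most 27.3 units. If no firm is initially held at a positive lower bound, Theorem 2 shows that the surplus falls by a fraction of at most $\Lambda_1(0.08)<0.057$.
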